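# Celis-Dennis-Tapia Steps without Convexity: the Exact Worst-Case Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that a Celis-Dennis-Tapia (CDT) problem with a strictly convex objective is solved by one member of a parametric family of ordinary trust-region subproblems. We extend this theorem to strictly feasible problems with an arbitrary quadratic objective, a trust region and $k$ further quadratic constraints. Non-convexity introduces an error of at most $\delta^2\Gamma/2$. Here $\delta$ is the radius, and $\Gamma$ is given by an explicit formula involving the smallest and the $(k+1)$-st smallest eigenvalues of the Hessian of the Lagrangian. It is finite whenever the constraints are convex.

For every choice of Hessians, $\delta^2\Gamma/2$ is exactly the supremum of the duality gap over the linear and constant terms. Hence $\Gamma=0$ is necessary and sufficient for the reformulation to be exact for all such terms. Given a strictly feasible point, we attain the bound to within $\varepsilon$ with one semidefinite program and a number of eigendecompositions polynomial in $k$, $1/\varepsilon$, the inverse feasibility margin and a bound on the data and on $\Gamma$. When $k$ is part of the input, improving the error by a fixed factor is NP-hard.

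**Keywords:** CDT problem, trust-region subproblem, quadratic constraints, duality gap, semidefinite relaxation.

**Abbreviated Title:** CDT steps without convexity.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize}\quad q_0(d),\quad d\in\mathbf R^n, \tag{1.1}$$

$$\text{subject to}\quad \|d\|\le\delta \tag{1.2}$$

$$\text{and}\quad q_i(d)\le 0,\quad i=1,\dots,k, \tag{1.3}$$

where $q_i(d)=c_i+g_i^Td+\frac12d^TB_id$, each $B_i$ is symmetric, $\delta>0$, $k\ge1$, and the norm is Euclidean. We write $q^*$ for the global minimum. We always assume that there are $\bar d$ and $s>0$ with

$$\|\bar d\|\le\delta,\qquad q_i(\bar d)\le -s,\quad i=1,\dots,k. \tag{1.4}$$

The CDT problem is the case $k=1$, $q_1(d)=\frac12(\|A^Td+h\|^2-\theta^2)$. Celis, Dennis and Tapia [10] introduced it to compute SQP steps for equality constrained optimization. There $B_0$ approximates the Hessian of a Lagrangian and may well be indefinite.

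For $\mu\in\mathbf R^k$, put

$$L(d,\mu)=q_0(d)+\sum_{i=1}^k\mu_iq_i(d),\qquad B(\mu)=B_0+\sum_{i=1}^k\mu_iB_i,\qquad g(\mu)=g_0+\sum_{i=1}^k\mu_ig_i .$$

Let $\mathcal P(\mu)$ be the problem of minimizing $L(d,\mu)$ subject to (1.2), and let $v(\mu)$ be its value. Then $v^*=\sup_{\mu\ge0}v(\mu)$ is at most $q^*$, and $q^*-v^*$ is the *duality gap*. The solutions of $\mathcal P(\mu)$ are described by a classical result [13, 22].

**Theorem 1.1 (Gay, Sorensen)** *A vector $d^*$ with $\|d^*\|\le\delta$ minimizes $g^Td+\frac12d^TBd$ subject to (1.2) if and only if there is $\lambda\ge0$ with $B+\lambda I\succeq0$, $(B+\lambda I)d^*=-g$ and $\lambda(\delta-\|d^*\|)=0$. The minimizer is unique if $B+\lambda I\succ0$.*

Write $r(d)=\frac12(\delta^2-\|d\|^2)$. If $d^*$ solves $\mathcal P(\mu)$ with multiplier $\lambda$, it follows that for all $d$

$$L(d,\mu)-v(\mu)=\tfrac12(d-d^*)^T(B(\mu)+\lambda I)(d-d^*)+\lambda r(d). \tag{1.5}$$

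The result we extend is contained in Theorems 2.1 and 2.2 of [27].

**Theorem 1.2 (Zhang)** *Consider a CDT problem with $B_0\succ0$, and let $d(\mu)$ solve $\mathcal P(\mu)$. Then $\phi(\mu)=q_1(d(\mu))$ is continuous and nonincreasing on $[0,\infty)$. For some $\mu\ge0$ we have $\phi(\mu)\le0$ and $\mu\phi(\mu)=0$, and this $d(\mu)$ is the global solution.*

Zhang also treats indefinite $B_0$ under a condition on the unknown multiplier, and explains why no exact extension covers all matrices. The obstacle was found by Yuan [26]: the Hessian of the full Lagrangian can have a negative eigenvalue at a global solution.

Later work has followed three lines. The first gives up the reformulation. Bienstock [7] proved polynomial solvability to a prescribed tolerance for fixed $k$, and Sakaue, Nakatsukasa, Takeda and Iwata [21] gave an eigenvalue method for $k=1$. Stronger lower bounds than $v^*$ are developed in [9, 11].

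The second line asks when the gap vanishes. Ai and Zhang [1] give a necessary and sufficient test for an individual CDT problem, in terms of the solution of its semidefinite relaxation. Sufficient conditions that can be checked in advance include:

- complex data with two constraints (Beck and Eldar [5]);
- Hessians made of enough repeated blocks (Beck [4], Wang and Kılınç-Karzan [25]);
- a dimension condition for linear constraints (Jeyakumar and Li [15]).

The third line estimates the gap. Nemirovski, Roos and Terlaky [17] and Tseng [24] prove approximation ratios for ellipsoidal constraints, but these ratios do not improve as the Hessians approach an exact case. The additive estimates of Aubin and Ekeland [3] concern separable problems.

We determine the worst-case gap exactly, for every choice of Hessians. Fix a subspace $\mathcal R$ containing $g_i$ and the range of $B_i$ for all $i\ge1$. The choice $\mathcal R=\mathbf R^n$ is always allowed, and for the CDT problem we take the range of $A$. Let

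$$\rho=\min\{z^TB_0z:\ z\perp\mathcal R,\ \|z\|=1\},$$

with $\rho=+\infty$ if $\mathcal R=\mathbf R^n$. In SQP terms, $\rho$ is the least eigenvalue of the reduced Hessian. Let $\sigma_1(\mu)\le\sigma_2(\mu)\le\cdots$ be the eigenvalues of $B(\mu)$, with $\sigma_j=+\infty$ for $j>n$. Define

$$\kappa(\mu)=\min\{0,\rho,\sigma_{k+1}(\mu)\},\qquad \gamma(\mu)=\max\{0,\kappa(\mu)-\sigma_1(\mu)\},\qquad \Gamma=\sup_{\mu\ge0}\gamma(\mu). \tag{1.6}$$

If the constraints are convex, then $\Gamma\le\max\{0,-\sigma_1(0)\}$. In particular $\Gamma=0$ in the setting of Theorem 1.2.

We prove that, when $\Gamma$ is finite, some feasible step is complementary to some $\mu\ge0$ and solves $\mathcal P(\mu)$ to within $\frac12\delta^2\gamma(\mu)$. We also prove that

$$\sup\,(q^*-v^*)=\tfrac12\delta^2\Gamma ,$$

where the supremum is over the linear and constant terms, subject to (1.4) and $g_1,\dots,g_k\in\mathcal R$. To our knowledge this formula is new even for $k=1$, as is the resulting characterization of exactness for general $k$.

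Section 2 proves these statements. Section 3 gives an explicit univariate construction for the CDT problem and two further applications. Section 4 contains algorithms and a hardness result, and Section 5 closes with some remarks.

## 2 Problem reformulation

When $B(\mu)$ is indefinite, the solution of $\mathcal P(\mu)$ may jump as $\mu$ varies. A jump requires $g(\mu)$ to be orthogonal to the lowest eigenspace of $B(\mu)$. If that eigenspace had dimension $k+1$, this would impose $k+1$ equations on $k$ parameters, and a small change in $g_0$ would remove every jump. Our approach is to create this multiplicity by raising the lowest eigenvalues to a common level.

Dimension counts of this kind are used for low-rank semidefinite programming in [8]. The connection between multiplicity and convexity also appears in the study of joint numerical ranges [14].

We first dispose of the number $\rho$.

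**Lemma 2.1** *Suppose $\rho<0$, and replace $q_0$ by $\tilde q_0=q_0+\rho r$. The new problem has $\tilde v\le v$, and its function $\gamma$, formed with $\mathcal R=\mathbf R^n$, equals that of the original problem. For every $d$ in the ball there is $d'$ in the ball with*

$$q_0(d')\le\tilde q_0(d),\qquad q_i(d')=q_i(d),\quad i=1,\dots,k.$$

**Proof:** On the ball $\tilde q_0\le q_0$, so $\tilde v\le v$. The new eigenvalues are $\sigma_j-\rho$, and

$$\min\{0,\sigma_{k+1}-\rho\}-(\sigma_1-\rho)=\min\{\rho,\sigma_{k+1}\}-\sigma_1 .$$

This proves the claim about $\gamma$. Let $z$ attain the minimum defining $\rho$. Along the line $d+tz$, the functions $q_1,\dots,q_k$ are constant and $\tilde q_0$ is affine. Move in a direction in which $\tilde q_0$ does not increase until the sphere is reached. There $\tilde q_0=q_0$. □

If $\rho\ge0$, it plays no part in (1.6). In proving upper bounds we may therefore assume that

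$$\kappa(\mu)=\min\{0,\sigma_{k+1}(\mu)\}. \tag{2.1}$$

Let $\hat B(\mu)$ be obtained from $B(\mu)$ by keeping the eigenvectors and replacing each eigenvalue $\sigma$ by $\max\{\sigma,\kappa(\mu)\}$. Thus $\hat B-\kappa I$ is the projection of $B-\kappa I$ onto the positive semidefinite cone, so $\hat B$ is continuous in $\mu$. Put

$$\hat L(d,\mu)=L(d,\mu)+\tfrac12d^T(\hat B(\mu)-B(\mu))d .$$

Since $0\preceq\hat B(\mu)-B(\mu)\preceq\gamma(\mu)I$, we have

$$L(d,\mu)\le\hat L(d,\mu)\le L(d,\mu)+\tfrac12\delta^2\gamma(\mu)\qquad\text{for }\|d\|\le\delta. \tag{2.2}$$

**Lemma 2.2** *Assume (2.1). There is a dense set of vectors $b\in\mathbf R^n$ with the following property. For every $\eta>0$ and every $\mu\in\mathbf R^k$, the function*

$$\hat L(d,\mu)+b^Td+\tfrac12\eta\|d\|^2 \tag{2.3}$$

*has exactly one minimizer on the ball, and this minimizer is continuous in $\mu$.*

**Proof:** Let $U=\{\mu:\sigma_{k+1}(\mu)<0\}$. For $\mu\notin U$ we have $\hat B(\mu)\succeq0$, so (2.3) is strictly convex.

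For $\mu\in U$, let $E(\mu)$ be spanned by the eigenvectors of $B(\mu)$ with eigenvalue at most $\sigma_{k+1}(\mu)$. This is the lowest eigenspace of $\hat B(\mu)$, and its dimension is at least $k+1$. The set

$$T=\{(\mu,b):\ \mu\in U,\ g(\mu)+b\perp E(\mu)\}$$

is defined by a first-order formula over the reals, and so is semialgebraic. Each fiber over $\mu$ has dimension at most $n-k-1$. The dimension of a semialgebraic set is at most that of its base plus that of its largest fiber, and projection does not increase dimension [12, Chapter 4]. Hence the projection of $T$ onto the $b$ coordinates has dimension at most $n-1$, and its complement is dense.

Take $b$ in this complement and $\mu\in U$. By Theorem 1.1, a minimizer of (2.3) satisfies

$$(\hat B(\mu)+(\eta+\lambda)I)\,d=-(g(\mu)+b)$$

with a positive semidefinite matrix on the left. If this matrix were singular, its null space would be $E(\mu)$, and then $(\mu,b)\in T$. So it is positive definite and the minimizer is unique.

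Finally, if $\mu^j\to\mu$, every limit point of the corresponding minimizers is a minimizer at $\mu$. Uniqueness and compactness give continuity. □

We can now extend Theorem 1.2.

**Theorem 2.1** *Assume (1.4) and $\Gamma<\infty$. There are $\mu\ge0$ and a feasible point $d$ of Problem (1.1)-(1.3) such that $\mu_iq_i(d)=0$ for $i=1,\dots,k$ and*

$$v(\mu)\le q^*\le q_0(d)\le v(\mu)+\tfrac12\delta^2\gamma(\mu). \tag{2.4}$$

*If $\gamma(\mu)=0$, then $d$ solves both $\mathcal P(\mu)$ and Problem (1.1)-(1.3).*

**Proof:** By Lemma 2.1 we may assume (2.1). Choose

$$\Lambda>\frac{q_0(\bar d)-v(0)+\frac12\delta^2\Gamma}{s},\qquad K=\Big\{\mu\ge0:\ \sum_i\mu_i\le\Lambda\Big\}.$$

Let $\Pi$ be the projection onto $K$, and write $q=(q_1,\dots,q_k)$. Take $b^j\to0$ in the dense set of Lemma 2.2, and let $d^j(\mu)$ minimize (2.3) on the ball with $b=b^j$ and $\eta=1/j$.

By Brouwer's theorem, the map $\mu\mapsto\Pi(\mu+q(d^j(\mu)))$ has a fixed point $\mu^j\in K$. Thus

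$$(\nu-\mu^j)^Tq(d^j(\mu^j))\le0\qquad\text{for all }\nu\in K .$$

Along a subsequence, $(\mu^j,d^j(\mu^j))\to(\mu,d)$. The point $d$ minimizes $\hat L(\cdot,\mu)$ on the ball, and

$$L(d,\nu)\le L(d,\mu)\qquad\text{for all }\nu\in K. \tag{2.5}$$

Comparing $d$ with a solution of $\mathcal P(\mu)$ and using (2.2), we get

$$L(d,\mu)\le v(\mu)+\tfrac12\delta^2\gamma(\mu). \tag{2.6}$$

By (2.5) with $\nu=0$, (2.6) and (1.4),

$$v(0)\le q_0(d)\le L(d,\mu)\le q_0(\bar d)-s\sum_i\mu_i+\tfrac12\delta^2\Gamma .$$

Therefore $\sum_i\mu_i<\Lambda$. Each $\mu_i$ can thus be increased within $K$, and (2.5) gives $q_i(d)\le0$. The case $\nu=0$ gives $\sum_i\mu_iq_i(d)\ge0$, so every term of this sum is zero. Hence $q_0(d)=L(d,\mu)$, and (2.6) yields (2.4). The last statement is immediate. □

The next theorem shows that the bound is sharp for each individual choice of Hessians.

**Theorem 2.2** *Fix $\delta$, symmetric matrices $B_0,\dots,B_k$, and a subspace $\mathcal R$ containing the ranges of $B_1,\dots,B_k$. Consider all $g_0\in\mathbf R^n$, $g_1,\dots,g_k\in\mathcal R$ and $c_0,\dots,c_k\in\mathbf R$ for which (1.4) holds for some $\bar d$ and $s$. Over these instances,*

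$$\sup\,(q^*-v^*)=\tfrac12\delta^2\Gamma ,$$

*where both sides may be infinite.*

**Proof:** Theorem 2.1 gives the upper bound. Since $\gamma$ is continuous, it remains to produce gaps approaching $\frac12\delta^2\gamma(\mu^0)$ for any $\mu^0$ with positive entries and $\gamma(\mu^0)>0$.

Choose $\alpha$ with $\sigma_1(\mu^0)<\alpha<\kappa(\mu^0)$ that is not an eigenvalue of $B(\mu^0)$. The matrix $C=B(\mu^0)-\alpha I$ is nonsingular and has $p$ negative eigenvalues, where $1\le p\le k$. It is positive definite on $\mathcal R^\perp$, because $\alpha<\rho$.

Extend $\mathcal R^\perp$ to a maximal subspace $V$ on which $C$ is positive definite. By Sylvester's law of inertia, $\dim V=n-p$. Let $a_1,\dots,a_p$ be an orthonormal basis of $V^\perp\subseteq\mathcal R$, and put $a_i=a_1$ for $p<i\le k$.

Let $e$ be a unit eigenvector for $\sigma_1(\mu^0)$. For $t>0$ define

$$q_i(d)=\tfrac12d^TB_id+t\,a_i^Td-\tfrac12\delta^2e^TB_ie,\qquad i=1,\dots,k,$$

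$$q_0(d)=\tfrac12d^TB(\mu^0)d-\sum_{i=1}^k\mu_i^0q_i(d).$$

These functions have the prescribed Hessians. For large $t$, condition (1.4) holds at $\bar d=-\delta(a_1+\dots+a_p)/\sqrt p$.

For $i\ge1$, the values of $q_i$ at $\delta e$ and $-\delta e$ have mean zero. The mean of $L(\cdot,\mu)$ at these two points is therefore $\frac12\delta^2\sigma_1(\mu^0)$ for every $\mu$. It follows that

$$v^*\le\tfrac12\delta^2\sigma_1(\mu^0).$$

On the other hand, a solution $d_t$ of the constrained problem satisfies

$$q^*=\tfrac12d_t^TB(\mu^0)d_t+\sum_{i=1}^k\mu^0_i\,|q_i(d_t)| .$$

Suppose $q^*$ stays bounded above along a sequence $t\to\infty$. Then each $q_i(d_t)$ stays bounded, so $a_i^Td_t\to0$. Every limit point $d$ of this sequence lies in $V$. Since $\alpha<0$, it satisfies $d^TB(\mu^0)d\ge\alpha\|d\|^2\ge\alpha\delta^2$. Hence

$$\liminf_{t\to\infty}\,(q^*-v^*)\ge\tfrac12\delta^2(\alpha-\sigma_1(\mu^0)).$$

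Letting $\alpha$ tend to $\kappa(\mu^0)$ finishes the proof. □

**Corollary 2.1** *In the setting of Theorem 2.2, the following are equivalent.*

1. *For every instance there are $\mu\ge0$ and a solution $d$ of $\mathcal P(\mu)$ with $q_i(d)\le0$ and $\mu_iq_i(d)=0$ for $i=1,\dots,k$.*
2. *Every instance has zero duality gap.*
3. *For every $\mu\ge0$, either $\sigma_1(\mu)\ge\min\{0,\rho\}$ or $\sigma_1(\mu)$ has multiplicity at least $k+1$.*

**Proof:** Statement 1 gives $q^*\le q_0(d)=v(\mu)$ and so implies statement 2. Statement 3 says that $\Gamma=0$. It follows from statement 2 by Theorem 2.2, and it implies statement 1 by Theorem 2.1. □

For problems with a trust region, statement 3 contains the three sufficient conditions listed in the introduction. Complex data make every multiplicity even, which suffices for $k=1$. Hessians with $k+1$ repeated blocks make every multiplicity at least $k+1$. The dimension condition of [15] forces $\rho=\sigma_1$ when $\mathcal R$ is the span of the constraint normals. Conditions that use further information about the linear terms, such as some in [25], can of course certify individual instances with $\Gamma>0$.

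## 3 Applications to non-convex quadratics

### 3.1 The CDT problem

Take $k=1$, $B_1=AA^T$ and $\mathcal R$ equal to the range of $A$. The instances of Theorem 2.2 are then exactly the strictly feasible CDT problems with these matrices. Indeed, $g_1=Ah$ for some $h$, and $\theta^2=\|h\|^2-2c_1$ is positive by (1.4). Therefore

$$\sup_{g_0,h,\theta}\,(q^*-v^*)=\frac{\delta^2}{2}\,\sup_{\mu\ge0}\,\max\Big\{0,\ \min\{0,\rho,\sigma_2(\mu)\}-\sigma_1(\mu)\Big\}. \tag{3.1}$$

For example, suppose the least eigenvalue of $B_0$ is negative and simple. Then Zhang's reformulation is exact for all $g_0,h,\theta$ if and only if the corresponding eigenvector lies in the null space of $A^T$.

For $k=1$, a step satisfying (2.4) can be obtained from Zhang's monotone function itself. The use of this function for indefinite $B_0$ is known [11], and so is exactness when the least eigenvalue is multiple at the dual solution [5]. The following theorem adds a sharp estimate for the cost of crossing a jump.

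**Theorem 3.1** *Let $k=1$ and assume (1.4). For each $\mu\ge0$ choose any solution $d(\mu)$ of $\mathcal P(\mu)$, and put $\phi(\mu)=q_1(d(\mu))$. Then $\phi$ is nonincreasing and $\mu^*=\inf\{\mu\ge0:\phi(\mu)\le0\}$ is finite. Let $d^-$ be a limit point of $d(\mu)$ as $\mu\downarrow\mu^*$.*

1. *If $\mu^*=0$, then $d^-$ is a global solution.*
2. *If $\mu^*>0$, let $d^+$ be a limit point of $d(\mu)$ as $\mu\uparrow\mu^*$. There is a feasible $d$ with $q_1(d)=0$ and*
$$q_0(d)\le v(\mu^*)+\tfrac18\gamma(\mu^*)\|d^+-d^-\|^2 .$$

**Proof:** Adding the optimality inequalities at $\mu$ and $\nu$ gives $(\mu-\nu)(\phi(\mu)-\phi(\nu))\le0$. Also

$$v(0)+\mu\phi(\mu)\le v(\mu)\le q_0(\bar d)-\mu s,$$

so $\phi(\mu)<0$ for large $\mu$. By continuity, $d^-$ solves $\mathcal P(\mu^*)$ and $q_1(d^-)\le0$. This proves part 1.

In part 2, $d^+$ also solves $\mathcal P(\mu^*)$ and $q_1(d^+)\ge0$. Let $d_0$ be a zero of $q_1$ on the segment joining $d^-$ and $d^+$. If $d^+=d^-$, then $d_0$ has the required property.

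Otherwise apply (1.5) with $d^*=d^+$, and write $H=B(\mu^*)+\lambda I$. Taking $d=d^-$ gives $H(d^+-d^-)=0$ and $\lambda r(d^-)=0$. Thus $\lambda=-\sigma_1$, where all eigenvalues are taken at $\mu^*$. If $\lambda=0$, then $q_0(d_0)=v(\mu^*)$ and we are done.

Suppose $\lambda>0$, and write $d^\pm=c\pm\ell e$ with $\|e\|=1$ and $\ell>0$. Both points are on the sphere, so $c\perp e$ and $\|c\|^2+\ell^2=\delta^2$. We construct up to three points of the ball with $q_1=0$. At each of them, (1.5) gives the excess $q_0-v(\mu^*)$.

The first is $d_0$. Its excess is $\lambda r(d_0)\le\frac12\ell^2(0-\sigma_1)$.

The second exists if $\rho$ is finite. Let $z$ attain $\rho$, with its sign chosen so that $z^Td_0\ge0$. Take $d_0+tz$ on the sphere with $t\ge0$. Then $t^2\le2r(d_0)\le\ell^2$, and the excess is $\frac12t^2z^THz\le\frac12\ell^2(\rho-\sigma_1)$.

The third exists if $n\ge2$. Let $u\perp e$ be a unit eigenvector for $\sigma_2$ with $u^Tc\ge0$. For $|\alpha|\le\ell$, let $t(\alpha)\ge0$ solve $t^2+2t\,u^Tc=\ell^2-\alpha^2$. The arc $c+\alpha e+t(\alpha)u$ lies on the sphere and joins $d^-$ to $d^+$, so $q_1$ vanishes somewhere on it. Since $t(\alpha)\le\ell$, the excess there is at most $\frac12\ell^2(\sigma_2-\sigma_1)$.

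The best of these points has excess at most $\frac12\ell^2\gamma(\mu^*)$. □

### 3.2 Exactness without repeated blocks

By the classification of real Clifford algebras, there are symmetric $16\times16$ matrices $P_0,\dots,P_7$ that square to $I$, anticommute, and generate the full matrix algebra. Take $k=7$, $B_0=P_0$ and $B_i=I+P_i\succeq0$.

The matrix $P_0+\sum_i\mu_iP_i$ has trace zero and square $(1+\|\mu\|^2)I$. Hence $\sigma_1(\mu)$ has multiplicity $8$ for all $\mu$, and $\Gamma=0$. Every strictly feasible problem with these Hessians has zero gap, although its objective is indefinite. Only multiples of $I$ commute with all the $B_i$, so no change of orthonormal basis produces a complex structure or repeated blocks.

### 3.3 Banded Toeplitz Hessians

Megretski and Treil [16] proved that the S-procedure is lossless for shift-invariant quadratic forms on an infinite horizon. Our bound gives a finite-horizon counterpart that allows arbitrary linear terms.

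**Corollary 3.1** *Let each $B_i$ be a symmetric Toeplitz matrix whose diagonal values $t_j$ vanish for $|j|>b$ and satisfy $\sum_j|t_j|\le M$, where $b\ge1$. Suppose $B_i\succeq\alpha I$ for $i\ge1$, with $\alpha>0$. If (1.4) holds and $n\ge2b(k+1)$, then*

$$q^*-v^*\le\pi^2\delta^2M\Big(1+\frac M\alpha\Big)\frac{b^2(k+1)^2}{n^2}.$$

**Proof:** If $\sum_i\mu_i\ge M/\alpha$, then $B(\mu)\succeq0$ and $\gamma(\mu)=0$. Otherwise the diagonal values $t_j$ of $B(\mu)$ have absolute sum at most $T=M(1+M/\alpha)$. Let $\vartheta$ minimize the symbol $\sum_jt_j\cos j\vartheta$. This minimum is at most $\sigma_1(\mu)$.

Put $\ell=\lfloor n/(k+1)\rfloor-b$. Let $w$ be the unit sequence proportional to $\sin(\pi p/(\ell+1))$ for $1\le p\le\ell$ and zero elsewhere. Shifting $w$ by one place changes it by at most $\pi/(\ell+1)$ in norm. Its inner product with its shift by $j$ places is therefore within $\pi^2j^2/(2(\ell+1)^2)$ of $1$. So the complex vector $(e^{\mathrm i\vartheta p}w_p)$ has Rayleigh quotient at most

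$$\sigma_1(\mu)+\frac{\pi^2Tb^2}{2(\ell+1)^2}.$$

Its translates by $0,\ell+b,\dots,k(\ell+b)$ are mutually orthogonal and $B(\mu)$-orthogonal. By the Courant-Fischer theorem, $\sigma_{k+1}(\mu)$ obeys the same bound. Now use $\ell+1\ge n/(2(k+1))$ and Theorem 2.1. □

The order $k^2/n^2$ cannot be improved. If $B_0$ is tridiagonal with entries $(-1,0,-1)$ and $B_i=I$ for $i\ge1$, then for $n\ge2(k+1)$

$$\Gamma=2\cos\frac{\pi}{n+1}-2\cos\frac{(k+1)\pi}{n+1}.$$

## 4 Algorithms

The proof of Theorem 2.1 relies on a fixed point. We now attain the bound $v^*+\frac12\delta^2\Gamma$, up to a tolerance, with work polynomial in $k$. We use exact real arithmetic and treat a symmetric eigendecomposition as a basic operation.

In Sections 4.1 and 4.2 we scale so that $\delta=1$. Writing $B\bullet Y=\operatorname{tr}(BY)$, the standard semidefinite relaxation is

$$\begin{array}{ll}\text{minimize}&c_0+g_0^Td+\frac12B_0\bullet Y\\ \text{subject to}&c_i+g_i^Td+\frac12B_i\bullet Y\le0,\quad i=1,\dots,k,\\ &Y\succeq dd^T,\quad\operatorname{tr}Y\le1 .\end{array} \tag{4.1}$$

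Its value is $v^*$. Indeed, (1.4) allows us to dualize the first $k$ constraints, and (1.5) shows that the remaining minimum equals $v(\mu)$.

### 4.1 An eigenvector method

**Theorem 4.1** *Let $\delta=1$ and $0<\varepsilon\le1$. Suppose we are given $\bar d$ and $s\le1$ satisfying (1.4), and a number $M\ge1$ that bounds $\Gamma$ and all $|c_i|$, $\|g_i\|$ and $\|B_i\|$. Then we can compute a feasible $d$ with*

$$q_0(d)\le v^*+\tfrac12\Gamma+\varepsilon .$$

*The computation needs one feasible $(\varepsilon/6)$-optimal point of a program of the form (4.1), followed by a number of iterations polynomial in $k$, $M$, $1/s$ and $1/\varepsilon$. Each iteration uses one $n\times n$ eigendecomposition and a number of arithmetic operations polynomial in $n$ and $k$. The value of $\Gamma$ need not be known.*

For convex constraints, the bound on $\Gamma$ follows from the bound on $\|B_0\|$.

The method removes the excess $Y-dd^T$ from the relaxed solution in small steps. It uses Nesterov's smoothing [18]. Small steps along eigenvectors, guided by a potential function, appear in work of Subag [23] on spin glasses and of Pesenti and Vladu [19] on discrepancy.

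By Lemma 2.1 we may assume (2.1), at the cost of doubling $M$. Set

$$\eta=\frac\varepsilon6,\qquad \zeta=\frac{\eta s}{6M},\qquad \Lambda=\frac{8M}\zeta,\qquad \tau=\frac\eta{\Lambda^2},\qquad \omega=\frac{\eta\tau}{2kM^2}.$$

Let $K=\{\mu\ge0:\sum_i\mu_i\le\Lambda\}$ and

$$S(y)=\max_{\mu\in K}\big(\mu^Ty-\tfrac12\tau\|\mu\|^2\big).$$

The gradient of $S$ is the projection of $y/\tau$ onto $K$, so it is Lipschitz with constant $1/\tau$.

The state is a pair $(d,X)$ with $\|d\|\le1$, $X\succeq0$ and $\operatorname{tr}X\le1$. For a parameter $\beta\ge0$ define

$$y_0=q_0(d)+r(d)\,(B_0+\beta I)\bullet X,\qquad y_i=q_i(d)+\zeta+r(d)\,B_i\bullet X\quad(i\ge1).$$

The potential is $\Psi=y_0+S(y)$, where $y=(y_1,\dots,y_k)$.

To start, take a feasible $\eta$-optimal point of (4.1) and form its convex combination with $(\bar d,\bar d\bar d^T)$, giving the latter weight $\eta/(6M)$. Call the result $(d,Y)$. Put $X=(Y-dd^T)/(2r(d))$, or $X=0$ if $r(d)=0$.

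**Algorithm 1 (Rounding for a fixed $\beta$)**

**Step 1** *If $r(d)\operatorname{tr}X\le\omega$, return $d$.*

**Step 2** *Compute $\mu=\nabla S(y)$, $w=(B(\mu)+\beta I)\bullet X$ and the eigendecomposition of $B(\mu)$.*

**Step 3** *If $\sigma_1(\mu)+\beta\ge\eta$, replace $X$ by $(1-\omega)X$ and go to Step 1.*

**Step 4** *If $\sigma_{k+1}(\mu)>w-\eta$, stop without output.*

**Step 5** *In the span of the first $k+1$ eigenvectors, find a unit vector $u$ orthogonal to $\nabla_dy_1,\dots,\nabla_dy_k$, with its sign chosen so that $u^T\nabla_dy_0\le0$. Replace $d$ by $d+\omega u$ and go to Step 1.*

We run the algorithm for every multiple $\beta$ of $\eta$ in $[0,M+3\eta]$ and keep the best feasible output.

**Proof of Theorem 4.1:** The objective of (4.1) has absolute value at most $3M$ on its feasible set. So the starting pair $(d,Y)$ has objective at most $v^*+2\eta$ and constraint values at most $-\zeta$. Initially, then, $y\le0$, $S(y)=0$ and

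$$\Psi\le v^*+2\eta+\tfrac12\beta . \tag{4.2}$$

Any change of state satisfies

$$\Delta\Psi\le\Delta y_0+\mu^T\Delta y+\frac{\|\Delta y\|^2}{2\tau}.$$

Consider Step 3, and let $\nu=r(d)\operatorname{tr}X\in(\omega,\frac12]$. We have $w\ge\eta\operatorname{tr}X$ and $|\Delta y_i|\le M\omega\nu$ for $i\ge1$. Hence

$$\Delta\Psi\le-\eta\omega\nu+\frac{kM^2\omega^2\nu^2}{2\tau}=-\eta\omega\nu+\tfrac14\eta\omega\nu^2\le-\tfrac14\eta\omega^2 .$$

In Step 5, the vector $u$ exists because only $k$ linear equations are imposed on a space of dimension $k+1$. The new point is in the ball, since $1-\|d\|\ge r(d)>\omega$. The choice of $u$ gives

$$\Delta y_i=\tfrac12\omega^2(u^TB_iu-B_i\bullet X)\quad(i\ge1),\qquad \Delta y_0\le\tfrac12\omega^2\big(u^TB_0u-(B_0+\beta I)\bullet X\big).$$

Since Step 4 was passed,

$$\Delta\Psi\le\tfrac12\omega^2(\sigma_{k+1}(\mu)-w)+\frac{kM^2\omega^4}{2\tau}\le-\tfrac12\eta\omega^2+\tfrac14\eta\omega^3\le-\tfrac14\eta\omega^2 .$$

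We always have $\Psi\ge-4M$, and (4.2) gives $\Psi\le5M$ at the start. Every run therefore ends after at most $36M/(\eta\omega^2)$ updates. There are $O(M/\eta)$ runs, which proves the bound on the work.

Now consider a run with $\Gamma+2\eta\le\beta\le\Gamma+3\eta$. Whenever Step 4 is reached, $\sigma_1+\beta<\eta$, and so $\sigma_1+\Gamma<0$. Since $\min\{0,\sigma_{k+1}\}\le\sigma_1+\Gamma$, we obtain

$$\sigma_{k+1}\le\sigma_1+\Gamma\le\sigma_1+\beta-2\eta .$$

Also $w\ge\min\{0,\sigma_1+\beta\}\ge\sigma_1+\beta-\eta$. Thus $\sigma_{k+1}\le w-\eta$, and this run does not stop at Step 4.

At its output, $q_0(d)\le y_0+M\omega$ and $q_i(d)+\zeta\le y_i+M\omega$. Moreover

$$S(y)\ge\Lambda\max\{0,y_1,\dots,y_k\}-\tfrac12\eta\qquad\text{and}\qquad(1+\Lambda)M\omega\le\eta .$$

Together with (4.2), these inequalities give

$$q_0(d)+\Lambda\max\{0,\,q_1(d)+\zeta,\dots,q_k(d)+\zeta\}\le\Psi+2\eta\le v^*+\tfrac12\Gamma+\varepsilon .$$

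This proves the bound on $q_0(d)$. It also shows that the penalty term is at most $8M=\Lambda\zeta$, so $q_i(d)\le0$ for all $i\ge1$. □

### 4.2 High accuracy when $\Gamma=0$

In the exact case of Corollary 2.1, the familiar device of isolating a solution by a random perturbation allows much higher accuracy.

**Theorem 4.2** *Assume (1.4), $\delta=1$, $\Gamma=0$ and $0<\varepsilon\le1$. A randomized algorithm finds a point within distance $\varepsilon$ of a feasible point whose objective is at most $q^*+\varepsilon$. It uses an expected $O(n)$ optimal values of programs of the form (4.1), each to $O(\log(2n/\varepsilon))$ binary places.*

**Proof:** Let $V(b)$ be the optimal value when $b^Td$ is added to $q_0$, and let $d_b$ be a solution. Since $\Gamma$ does not depend on $g_0$, the number $V(b)$ is the value of the corresponding relaxation.

Put $N=\lceil16n/\varepsilon\rceil$ and $t=\varepsilon/(2nN)$, and draw $b$ uniformly from $\{0,t,\dots,(N-1)t\}^n$. Then $q_0(d_b)\le q^*+2\|b\|\le q^*+\varepsilon$. If $e_j$ is the $j$-th coordinate vector, feasibility of $d_b$ gives

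$$\frac{V(b+te_j)-V(b)}t\le(d_b)_j\le\frac{V(b)-V(b-te_j)}t .$$

Along a grid line in direction $e_j$, the lengths of these intervals telescope. Their sum is at most $2$, because $V$ is $1$-Lipschitz. The $n$ intervals at $b$ therefore have expected total length at most $2n/N\le\varepsilon/8$. With probability at least $1/2$, their total length is at most $\varepsilon/4$.

In that event, the $2n+1$ values of $V$, computed to within $t\varepsilon/(16n)$, give enclosing intervals of total length at most $\varepsilon$. Repeat the draw until the enclosing intervals are this short, and return the center of the resulting box. □

### 4.3 A limit on efficient methods

Theorem 2.2 compares the optimum with $v^*$. One might hope that another efficient method could guarantee a smaller error relative to $q^*$. For unrestricted $k$, it cannot gain a fixed factor. The reduction follows the approach of Bellare and Rogaway [6], who derived hardness of quadratic programming from two-prover proof systems.

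**Theorem 4.3** *Fix $0\le c<1$. Unless P = NP, no polynomial-time algorithm finds, for every instance, a feasible $d$ with $q_0(d)\le q^*+\frac c2\delta^2\Gamma$. This holds even when the constraints (1.3) are linear, $\Gamma=1$, $\bar d$ is given, and the parameters $M$ and $1/s$ of Theorem 4.1 are polynomially bounded.*

**Proof:** We use the label cover theorem [2, 20]. An instance consists of a bipartite graph with vertex set $W$ and edge set $E$, a finite alphabet $\Sigma$, and a nonempty set $R_e\subseteq\Sigma^2$ of allowed label pairs for each edge. For every $\xi>0$, with a suitable fixed alphabet, it is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than $\xi|E|$ edges. By repeating all edges equally often, we may assume $|W|\le\xi|E|$.

Introduce variables $x_{u,a}$ for $u\in W$ and $a\in\Sigma$, and $z_{e,a,b}$ for $e=uu'\in E$ and $(a,b)\in R_e$. Minimize $-\frac12\|z\|^2$ over the ball with $\delta^2=|E|+|W|$, subject to

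$$x\ge0,\qquad\sum_ax_{u,a}\le1,\qquad 0\le z_{e,a,b}\le x_{u,a},\qquad z_{e,a,b}\le x_{u',b}.$$

Here $k\ge n$, $\mathcal R=\mathbf R^n$ and $\sigma_1\equiv-1$, so $\Gamma=1$. Setting all entries of $x$ to $1/(2|\Sigma|)$ and all entries of $z$ to $1/(4|\Sigma|)$ gives (1.4) with $s=1/(4|\Sigma|)$. After scaling to $\delta=1$, the data are polynomially bounded.

A labeling that satisfies every edge gives $q^*\le-\frac12|E|$. Conversely, every feasible point has

$$\|z\|^2\le\sum_{e=uu'}\ \sum_{(a,b)\in R_e}x_{u,a}\,x_{u',b}.$$

Label the vertices independently, giving $u$ the label $a$ with probability at least $x_{u,a}$. The right side is at most the expected number of satisfied edges. So in instances of the second kind, every feasible point has objective at least $-\frac12\xi|E|$.

In instances of the first kind, the supposed algorithm returns an objective of at most $-\frac12(1-c(1+\xi))|E|$. For small $\xi$, this distinguishes the two kinds. □

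## 5 Concluding remarks

The positive definiteness in Zhang's existence theorem can be replaced by the condition $\Gamma=0$, and by no weaker condition on the matrices. When $\Gamma$ is positive and finite, the parametric subproblems still determine the optimal value to within $\frac12\delta^2\Gamma$, and this is the exact worst case for the given Hessians.

When $\Gamma>0$, our step need not be a global solution. The reduction to a monotone function of one variable is confined to $k=1$. The iteration bound for Algorithm 1 is a polynomial of high degree, and we have made no numerical tests. We do not know whether Theorem 4.1 holds with a polynomial dependence on $\log(1/\varepsilon)$.
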